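\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\ind}{\mathbb{I}}

\title{Exact Recovery of No-Shorting Mean--Variance Portfolios under Markov Regime Switching:\\ Necessary and Sufficient Conditions on the Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent reinforcement learning approach to mean--variance portfolio selection without shorting solves an auxiliary problem with randomized portfolios and implements the mean of its optimal policy. This mean is known to be exactly optimal when the exploration covariance is proportional to the squared distance between wealth and the Lagrange multiplier $w$. We replace this sufficient condition by necessary and sufficient ones. We consider regime-switching markets with continuous coefficients and positive excess returns, and Markov covariances that are locally Lipschitz and of quadratic growth. In a given market, a covariance that does not depend on the policy mean gives exact recovery if and only if the variance it adds to wealth has a specified quadratic form below $w$ and a balance condition holds at $w$. Allowing dependence on the mean, we then find all schemes that are exact in every market. Such a scheme cannot explore below $w$ without sampling short positions. In the time-homogeneous case, we also find explicitly all exact, mean-independent covariances that vanish nowhere. This leads to a uniformly nondegenerate exploration rule that involves no market coefficient and whose only self-consistent Lipschitz feedback is the optimal portfolio.
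\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Continuous-time reinforcement learning, mean--variance portfolio selection, no-shorting, Markov regime switching, exploration bias}

\section{Introduction.}

The mean--variance model of Markowitz \cite{Mar} was solved in continuous time by Zhou and Li \cite{ZL}, who reduced it to a linear--quadratic control problem. Li, Zhou and Lim \cite{LZL} treated the prohibition of short sales, and Zhou and Yin \cite{ZY} introduced Markov regime switching. Hu, Shi and Xu \cite{HSX} combined cone constraints with regime switching. When excess returns are positive, the optimal no-shorting portfolio is proportional to the shortfall of wealth $x$ below a Lagrange multiplier $w$, and it is zero above $w$.

When the market coefficients are unknown, reinforcement learning (RL) seeks this portfolio by experimenting with randomized policies. The continuous-time framework is due to Wang, Zariphopoulou and Zhou \cite{WZZ}, and its policy gradient theory to Jia and Zhou \cite{JZ}. For the unconstrained mean--variance problem, Wang and Zhou \cite{WZ} found an optimal Gaussian policy whose mean is the classical optimizer and whose variance does not depend on wealth. Dai, Dong, Jia and Zhou \cite{DDJZ} dispensed with entropy regularization in the Merton problem. They prescribed a variance for which the optimal mean is again the classical optimizer.

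Li, Wang and Zhou \cite{LWZ} carried this idea over to the no-shorting mean--variance problem. They constrained only the mean of the policy and proved exact recovery for the covariance $\Psi(t)(x-w)^2$. Zhang, Li and Zhang \cite[Theorem 3.1]{ZLZ} extended the result to regime-switching markets, with the covariance
\begin{equation}\label{eq:known}
\Sigma(t,x,i)=\Psi(t,i)(x-w)^2 .
\end{equation}
Their theorem is the one we improve. For covariances of the same shape, Wu, Pan, Li and Wu \cite{WPLW} gave a sufficient condition for recovery in the presence of running costs. For Merton problems, Li, Yu, Yuan and Zeng \cite{LYYZ} obtained recovery under a mean constraint with entropy regularization, and Dai, Dong, Jia and Zhou \cite{DDJZ2} showed that hedging demand can bias the optimal mean.

These works analyze particular forms of exploration. They leave open whether \eqref{eq:known} is forced. The question matters because \eqref{eq:known} has two drawbacks: its Gaussian samples violate the constraint, and it degenerates as wealth approaches $w$. The difficulty is that a general covariance lets wealth cross $w$, so the two wealth regions no longer decouple. The value function then need not be piecewise quadratic, and the method of substituting an ansatz into the Hamilton--Jacobi--Bellman (HJB) equation is not available.

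We call an exploration scheme \emph{unbiased} if the classical optimal feedback is an optimal mean for the auxiliary problem. As in \cite[Theorem 3.1]{ZLZ}, the multiplier $w$ is fixed. We assume continuous market coefficients, positive excess returns, and a locally Lipschitz Markov covariance of quadratic growth. Our contributions are the following.
\begin{itemize}
\item For a given market, we characterize the unbiased covariances that do not depend on the mean, and we represent the value function (Theorem \ref{thm:main}). In our setting, the value formula and the recovery statement of \cite{ZLZ} are a special case.

\item We determine all schemes that are unbiased in every market, including non-Gaussian schemes whose covariance depends on the mean (Theorem \ref{thm:universal}). They must satisfy \eqref{eq:known} below $w$, but only a matrix inequality above $w$. It follows that they cannot explore below $w$ without sampling short positions.

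\item For time-homogeneous data, we find all unbiased mean-independent covariances that vanish nowhere (Theorem \ref{thm:stationary}). Their form suggests adding the outer product of the current mean to a positive definite covariance. We prove that, in every market, the optimal portfolio is the only Lipschitz feedback that is optimal for the covariance it generates in this way (Theorem \ref{thm:self}).
\end{itemize}

Section \ref{sec2} sets up the problem and proves three lemmas. Section \ref{sec3} treats a given market, Section \ref{sec4} an unknown market, and Section \ref{sec5} nondegenerate exploration. Section \ref{sec6} concludes.

\section{Problem Formulation and Preliminaries.}\label{sec2}

\subsection{The Mean--Variance Problem with No-Shorting Constraints.}

Fix $T>0$. Let $\alpha$ be a Markov chain on $\M=\{1,\dots,L\}$, $L\ge1$, with a fixed generator $Q=(q_{ij})$ such that $q_{ij}>0$ for $i\ne j$. Let $W$ be an independent $m$-dimensional Brownian motion.

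{\it Notation.} We write $y^\pm=\max(\pm y,0)$ and $(Qv)(i)=\sum_jq_{ij}v(j)$. The space of symmetric $m\times m$ matrices is $\mathbb S^m$, with the semidefinite order $\succeq$. Vector inequalities are componentwise. A dot denotes a time derivative, and $K$ is a constant that may change from line to line. Arguments such as $(s,Y_s,\alpha_s)$ are often omitted under integrals.

Let $B(t,i)\in\R^m$ be the vector of excess returns, $\sigma(t,i)$ the volatility matrix, and $C=\sigma\sigma^\top$. We call $(B,C)$ a \emph{market}. A market is \emph{constant} if it depends on neither $t$ nor $i$.

\begin{assumption}\label{as:market}
The functions $B$ and $C$ are continuous on $[0,T]\times\M$, with $B>0$ and $C\succ0$.
\end{assumption}

Under a portfolio $u_t\in\R^m_+$, discounted wealth satisfies
\[
dx_t=u_t^\top B(t,\alpha_t)\,dt+u_t^\top\sigma(t,\alpha_t)\,dW_t .
\]
Minimizing $\operatorname{Var}(x_T)$ subject to $\E x_T=z>x_0$ reduces to minimizing $\E(x_T-w)^2-(w-z)^2$ for a suitable multiplier $w>x_0$. We fix $w$, drop the constant $(w-z)^2$, and use the state $y=x-w$. The optimal feedback is \cite{LZL,HSX}
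\begin{equation}\label{eq:astar}
a^*(t,y,i)=\mu(t,i)\,y^-,\qquad
\mu:=\argmin_{a\in\R^m_+}\{a^\top Ca-2a^\top B\}.
\end{equation}
The function $\mu$ is continuous, and the Kuhn--Tucker conditions give
\[
C\mu\ge B,\qquad \theta^2:=\mu^\top C\mu=\mu^\top B>0 .
\]
Put $h(a)=h(t,y,i,a):=2y\,a^\top B+a^\top Ca$. Then
\begin{equation}\label{eq:square}
h(a^*)=-\theta^2(y^-)^2,\qquad
h(a)-h(a^*)\ge(a-a^*)^\top C(a-a^*)\quad(a\in\R^m_+).
\end{equation}
Indeed, the two sides of the inequality differ by $2y\,a^\top(B-C\mu)\ge0$ if $y<0$, and by $2y\,a^\top B\ge0$ if $y\ge0$.

\subsection{The Auxiliary Problem for a General Exploration Scheme.}

An \emph{exploration scheme} assigns to each state $(t,y,i)$ and each $a\in\R^m_+$ a probability distribution on $\R^m$ with mean $a$ and covariance $\Sigma(t,y,i,a)\succeq0$. The agent chooses $a$, and the portfolio is sampled from this distribution. Only the first two moments enter the exploratory dynamics (see also \cite{WPLW}), so we identify the scheme with $\Sigma$. We call $\Sigma$ \emph{prescribed} if it does not depend on $a$.

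\begin{assumption}\label{as:scheme}
The function $\Sigma$ is continuous, is locally Lipschitz in $(y,a)$ uniformly in $t$, and satisfies $|\Sigma|\le K(1+y^2+|a|^2)$.
\end{assumption}

Both assumptions are in force unless we say otherwise. Written with a scalar Brownian motion $\beta$, the exploratory dynamics of \cite{WZZ,LWZ,ZLZ} are
\begin{equation}\label{eq:state}
dY_s=a_s^\top B\,ds+\sqrt{A_s}\,d\beta_s,\qquad
A_s=a_s^\top Ca_s+\tr\{C\,\Sigma(s,Y_s,\alpha_s,a_s)\}.
\end{equation}
An \emph{admissible control} is a progressively measurable $\R^m_+$-valued process $a$ with $\E\int|a_s|^2ds<\infty$, together with a solution $Y$ of \eqref{eq:state}. It may be defined on any filtered space on which $\beta$ is a Brownian motion and $\alpha$ is an independent Markov chain with generator $Q$, both relative to the filtration. Standard estimates give $\E[\sup_sY_s^2+\int A_s\,ds]<\infty$. The auxiliary problem is
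\begin{equation}\label{eq:aux}
V(t,y,i):=\inf_a\E_{t,y,i}[Y_T^2].
\end{equation}

A \emph{feedback} is a continuous map $\phi:[0,T]\times\R\times\M\to\R^m_+$ that is Lipschitz in $y$ uniformly in $t$. Its variance rate and generator are
\[
A^\phi=\phi^\top C\phi+\tr\{C\,\Sigma(t,y,i,\phi)\},\qquad
\Lop^\phi v=v_t+\phi^\top B\,v_y+\tfrac12A^\phi v_{yy}+Qv .
\]
The function $\sqrt{A^\phi}$ is locally $\frac12$-H\"older in $y$ and has linear growth. By the Yamada--Watanabe theorem \cite[Sections 5.2--5.3]{KS}, applied between the jumps of $\alpha$, the closed-loop equation has a unique strong solution. The supremum of $|Y|$ has moments of all orders, and $(Y,\alpha)$ is strong Markov with a law that depends continuously on the initial data \cite{SV}. Hence the cost $J^\phi(t,y,i):=\E_{t,y,i}[Y_T^2]$ is continuous and of quadratic growth, and $J^\phi(s,Y_s,\alpha_s)$ is a martingale.

We say that $\Sigma$ is \emph{unbiased} in the market $(B,C)$ if $V=J^{a^*}$ everywhere.

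The proofs rest on three lemmas. The first collects standard regularity facts.

\begin{lemma}\label{lem:reg}
Let $\phi$ be a feedback.
\begin{itemize}
\item[(a)] If $t_0<T$ and $A^\phi(t_0,y_0,i_0)>0$, then $J^\phi(t_0,\cdot,i_0)$ is differentiable at $y_0$.
\item[(b)] Let $I$ be an open interval with $A^\phi>0$ on $[0,T)\times I\times\M$. Then $J^\phi$ is $C^{1,2}$ and $\Lop^\phi J^\phi=0$ on this set. Started at time $0$ in $I$, the process $(s,Y_s,\alpha_s)$ spends positive expected time in each nonempty open subset of $(0,T)\times I\times\M$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two facts about a scalar, linear, uniformly parabolic equation on a rectangle, with continuous coefficients, free term and Dirichlet data. First, it has a solution $u$ that is continuous on the closed rectangle and lies in $W^{1,2}_{p,\mathrm{loc}}$ for every $p<\infty$; in particular $u_y$ is continuous inside \cite[Chapter VII]{Lie}. Second, if the coefficients and free term are H\"older in $y$ uniformly in $t$, then $u_{yy}$ is continuous inside \cite{Bra,Kne}. By the equation, so is $u_t$.

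Extend the data constantly to $t<0$. On a small rectangle around $(t_0,y_0)$, with coefficients evaluated in regime $i_0$, solve
\[
u_t+\phi^\top B\,u_y+\tfrac12A^\phi u_{yy}+q_{i_0i_0}u
=-\sum_{j\ne i_0}q_{i_0j}J^\phi(t,y,j)
\]
with terminal and lateral data $J^\phi(\cdot,\cdot,i_0)$. Apply the It\^o--Krylov formula \cite[Section 2.10]{Kry} up to the exit from the rectangle or the first jump of $\alpha$. Together with the martingale property of $J^\phi$, it gives $u=J^\phi(\cdot,\cdot,i_0)$. This proves (a).

In (b), this argument applies to every regime. The free term is therefore locally Lipschitz in $y$, and the second fact gives the regularity. The last assertion follows from the support theorem for nondegenerate diffusions \cite{SVs}, applied conditionally on $\alpha$, because every regime is reached with positive probability.
\end{proof}

A \emph{rescaling of $\phi$ in $I$} is a feedback $k\phi$, where $k$ is a smooth positive function and $k-1$ has compact support in $(0,T)\times I\times\M$.

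\begin{lemma}\label{lem:foc}
Let $\Sigma$ be prescribed, let $\phi$ and $I$ be as in Lemma \ref{lem:reg}(b), and let $y_0\in I$. If no rescaling of $\phi$ in $I$ has a smaller cost than $\phi$ at $(0,y_0,i_0)$, then
\begin{equation}\label{eq:foc}
\phi^\top B\,J^\phi_y+\phi^\top C\phi\,J^\phi_{yy}=0
\quad\text{on }(0,T)\times I\times\M .
\end{equation}
\end{lemma}

\begin{proof}
Denote the left-hand side by $\Xi$. Suppose that $\Xi\neq0$ at some point. Choose a smooth function $0\le\chi\le1$, $\chi\not\equiv0$, with compact support in a neighborhood on which $\Xi$ has one sign and $|\Xi|\ge c>0$. Let $Y$ be the state under $(1+\varepsilon\chi)\phi$, where $|\varepsilon|<1$. We claim that
\begin{equation}\label{eq:perf}
\big(J^{(1+\varepsilon\chi)\phi}-J^\phi\big)(0,y_0,i_0)
=\E\int_0^T\Big(\varepsilon\chi\,\Xi+\tfrac12\varepsilon^2\chi^2\phi^\top C\phi\,J^\phi_{yy}\Big)ds .
\end{equation}
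Take open intervals $I_1\Subset I_2\Subset I$ such that $I_1$ contains $y_0$ and the $y$-support of $\chi$. From an entrance into $\overline{I_1}$ until the next exit from $I_2$, apply It\^o's formula to $J^\phi$. From that exit until the next entrance, and also after the time support of $\chi$, the state follows $\phi$, so $J^\phi(s,Y_s,\alpha_s)$ has martingale increments. Each path makes finitely many such passages. Summing over them and using the moment bounds gives \eqref{eq:perf}.

For small $\varepsilon$ with sign opposite to that of $\Xi$, the integrand is at most $-c|\varepsilon|\chi/2$. The rescaled feedback is still nondegenerate in $I$, so $\E\int_0^T\chi\,ds>0$ by Lemma \ref{lem:reg}(b). Thus \eqref{eq:perf} is negative, a contradiction.
\end{proof}

The third lemma replaces smoothness above the target. Define
\[
g(t,y,i):=\tr\{C(t,i)\,\Sigma(t,y,i,0)\}.
\]
For a prescribed scheme, $g$ is the variance rate that exploration adds to wealth. Given $(t,y,i)$, let $Z$ solve $dZ_s=\sqrt{g(s,Z_s,\alpha_s)}\,d\beta_s$ up to
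\[
\tau:=\inf\{s\ge t:Z_s\le0\}\wedge T,
\]
and let $Z$ be constant after $\tau$. The lemma adapts known convexity and comparison results \cite{Haj,EJS,JT} to this process. The Girsanov argument is taken from \cite{EJS}.

\begin{lemma}\label{lem:convex}
Let $t\le s\le T$, let each $\Phi(\cdot,j)$ be nonnegative, convex and of quadratic growth, and put $u(y,i)=\E_{t,y,i}\Phi(Z_s,\alpha_s)$.
\begin{itemize}
\item[(a)] Each $u(\cdot,i)$ is convex.
\item[(b)] Suppose also that each $\Phi(\cdot,j)$ is nondecreasing. If an admissible control satisfies $A_r\ge g(r,Y_r,\alpha_r)$ on $\{Y_r>0\}$, then $\E[\Phi(Y_s,\alpha_s)\mid\mathcal F_t]\ge u(Y_t,\alpha_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Phi$ is the increasing limit of its Lipschitz inf-convolutions, and these are uniform limits of their mollifications. Both operations preserve convexity and monotonicity. We may therefore assume that $\Phi$ is smooth, with bounded derivatives of every positive order.

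Choose continuous functions $0\le\eta_n\le\sqrt g$ that have bounded $y$-derivatives of all orders, have compact support in $\{y>0\}$, and converge to $\sqrt g$ locally uniformly on $\{y>0\}$. To construct them, cut off $\sqrt g$, subtract $1/n$, take the positive part, and mollify in $y$ at a sufficiently small scale. Let $dZ^n=\eta_n\,d\beta$ and $u_n(r,y,i)=\E_{r,y,i}\Phi(Z^n_s,\alpha_s)$. By smoothness of the flow, $u_n$ is a $C^{1,2}$ solution of its backward equation, with bounded $y$-derivatives.

The derivative $\partial_yZ^n$ is a stochastic exponential. Girsanov's theorem, conditionally on $\alpha$, gives
\[
\partial_yu_n(r,y,i)=\E_{r,y,i}\,\Phi_y(\widehat Z_s,\alpha_s),\qquad
d\widehat Z=\eta_n\,\partial_y\eta_n\,dr+\eta_n\,d\beta .
\]
Since $\widehat Z_s$ is nondecreasing in $y$, the function $u_n$ is convex. In case (b) it is also nondecreasing, so the drift of $u_n(r,Y_r,\alpha_r)$ is
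\[
a_r^\top B\,\partial_yu_n+\tfrac12(A_r-\eta_n^2)\,\partial_{yy}u_n\ge0 .
\]
Hence (a) and (b) hold for $u_n(t,\cdot,\cdot)$.

It remains to show that $\E|Z^n_s-Z_s|\to0$. For $y\le0$ both processes are constant. For $y>0$ and small $\delta>0$, let $\rho$ be the first time either process leaves $(\delta,1/\delta)$, capped at $s$. Before $\rho$, the squared difference of their diffusion coefficients is at most $K_\delta|Z^n-Z|+o(1)$. The Yamada--Watanabe estimate therefore gives $\E|Z^n_\rho-Z_\rho|\to0$. Both processes are nonnegative martingales, so
\[
\E|Z^n_s-Z_s|\le\E|Z^n_\rho-Z_\rho|
+2\,\E\big[\min(Z^n_\rho,Z_\rho)\,\ind_{\{\rho<s\}}\big].
\]
By the uniform second moment bounds, the level $1/\delta$ is reached with probability at most $K\delta^2$. The last expectation is thus at most $\delta+K\delta$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Exact Recovery in a Given Market.}\label{sec3}

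In this section the market is fixed and $\Sigma$ is prescribed. Put
\[
\gamma(t,i):=g(t,0,i),\qquad \psi(t,i):=g(t,-1,i)-g(t,0,i),
\]
and let $P$ and $R$ solve the linear systems
\begin{equation}\label{eq:PR}
\begin{cases}
\dot P+(\psi-\theta^2)P+QP=0, & P(T,i)=1,\\
\dot R+\gamma P+QR=0, & R(T,i)=0 .
\end{cases}
\end{equation}
Their Feynman--Kac representations are
\begin{equation}\label{eq:FK}
P(t,i)=\E_{t,i}\exp\Big(\int_t^T(\psi-\theta^2)\,ds\Big)>0,\qquad
R(t,i)=\E_{t,i}\int_t^T\gamma P\,ds\ge0 .
\end{equation}
The first of our two conditions concerns wealth below the target:
\begin{equation}\label{C1}
g(t,y,i)=\gamma(t,i)+\psi(t,i)\,y^2\quad\text{for all }t,\ i\text{ and }y\le0. \tag{C1}
\end{equation}
To state the second, let $Y^*$ be the exploratory state under $a^*$ and define
\begin{equation}\label{eq:fD}
f:=\big[g-\gamma-(\psi-\theta^2)y^2\big]\ind_{\{y>0\}},\qquad
D(t,y,i):=\E_{t,y,i}\int_t^TP(s,\alpha_s)f(s,Y^*_s,\alpha_s)\,ds .
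\end{equation}
The function $f$ is continuous. Under \eqref{C1}, equations \eqref{eq:square} and \eqref{eq:PR} give $\Lop^{a^*}(Py^2+R)=Pf$. By It\^o's formula,
\begin{equation}\label{eq:JD}
J^{a^*}=Py^2+R+D .
\end{equation}
The \emph{balance condition} requires the correction $D$ to vanish at the target:
\begin{equation}\label{C2}
D(t,0,i)=0\quad\text{for all }t\text{ and }i. \tag{C2}
\end{equation}
Finally, define
\begin{equation}\label{eq:H}
H(t,y,i):=\E_{t,y,i}\big[(Z_T^+)^2+R(\tau,\alpha_\tau)\big]
=\E_{t,y,i}\Big[(Z_T^+)^2+\int_t^T\gamma P\,\ind_{\{Z_s\le0\}}\,ds\Big].
\end{equation}
The two expressions agree by \eqref{eq:FK}, and $H=R$ for $y\le0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:market} and \ref{as:scheme} hold, and let $\Sigma$ be prescribed. The following are equivalent.
\begin{itemize}
\item[(a)] $\Sigma$ is unbiased.
\item[(b)] For some $y_0<0$ and $i_0\in\M$, no rescaling of $a^*$ in $(-\infty,0)$ has a smaller cost than $a^*$ at $(0,y_0,i_0)$.
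\item[(c)] Conditions \eqref{C1} and \eqref{C2} hold.
\end{itemize}
In this case the value function of \eqref{eq:aux} is
\begin{equation}\label{eq:V}
V(t,y,i)=P(t,i)(y^-)^2+H(t,y,i),
\end{equation}
and every optimal control satisfies $a_s=a^*(s,Y_s,\alpha_s)$ almost everywhere on $\{Y_s<0\}$.
\end{theorem}

\begin{proof}
Write $J=J^{a^*}$. Clearly (a) implies (b). Step 1 shows that (b) implies (c), and Steps 2--4 show that (c) implies (a) and the remaining assertions.

\medskip\noindent{\it 1. Necessity.}
For $y<0$ we have $A^{a^*}\ge\theta^2y^2>0$. Lemma \ref{lem:foc} gives $\theta^2(y^2J_{yy}-yJ_y)=0$ there. Integrating and using continuity,
\[
J(t,y,i)=p(t,i)y^2+p_0(t,i)\qquad(y\le0).
\]
The functions $p$ and $p_0$ are continuous on $[0,T]$ and $C^1$ on $(0,T)$, with $p(T,i)=1$ and $p_0(T,i)=0$. The equation $\Lop^{a^*}J=0$ becomes
\begin{equation}\label{eq:coef}
(\dot p-\theta^2p+Qp)\,y^2+\dot p_0+Qp_0+p\,g=0\qquad(y<0).
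\end{equation}
Since $J\ge0$, we have $p\ge0$. Drop the nonnegative term $pg$, divide by $y^2$, and let $y\to-\infty$. This gives $\dot p\le\theta^2p-Qp\le(\theta^2-q_{ii})p$, so $p(t,i)\ge e^{-K(T-t)}>0$. We can therefore solve \eqref{eq:coef} for $g$, which proves \eqref{C1}. Comparing coefficients in \eqref{eq:coef} gives $p=P$ and $p_0=R$. Now \eqref{eq:JD} yields \eqref{C2}.

\medskip\noindent{\it 2. The cost of $a^*$.}
Assume (c). Since $f=0$ for $y\le0$, condition \eqref{C2} and the strong Markov property at the hitting time of $0$ give $D=0$ for $y\le0$. Thus $J=Py^2+R$ there. For $y>0$, the processes $Y^*$ and $Z$ agree up to $\tau$, so
\[
J(t,y,i)=\E\,J(\tau,Z_\tau,\alpha_\tau)=\E\big[Z_T^2+R(\tau,\alpha_\tau)\big].
\]
Hence $J=P(y^-)^2+H$ everywhere. In particular, $H$ is continuous and of quadratic growth.

\medskip\noindent{\it 3. Convexity and monotonicity of $H$.}
For $y\ge0$ we have $Z\ge0$, and $\ind_{\{Z_s\le0\}}$ is the bounded limit of $(1-kZ_s)^+$ as $k\to\infty$. By \eqref{eq:H} and Lemma \ref{lem:convex}(a), $H(t,\cdot,i)$ is convex on $[0,\infty)$. Consider the relatively open set
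\[
O:=\{(t,i):H(t,y,i)<R(t,i)\text{ for some }y>0\}\subset[0,T)\times\M .
\]
If $(t,i)\in O$, convexity makes the right derivative of $J(t,\cdot,i)$ at $0$ negative, possibly $-\infty$. The left derivative is zero. By Lemma \ref{lem:reg}(a), this forces $A^{a^*}(t,0,i)=\gamma(t,i)=0$. Thus $\gamma=0$ on $O$.

Start $Z$ from $(t,y,i)$, and let $\rho\le T$ be the first time that $(s,\alpha_s)\notin O$. By right continuity, $(\rho,\alpha_\rho)\notin O$. By \eqref{eq:FK} and \eqref{eq:H}, the process
\[
H(s,Z_s,\alpha_s)-R(s,\alpha_s)-\int_t^s\gamma P\,\ind_{\{Z_r>0\}}\,dr
\]
is a martingale, and its integral term vanishes up to $\rho$. Therefore
\[
H(t,y,i)-R(t,i)=\E\big[H(\rho,Z_\rho,\alpha_\rho)-R(\rho,\alpha_\rho)\big]\ge0 .
\]
So $H(t,\cdot,i)$ is constant on $(-\infty,0]$, convex on $[0,\infty)$, and minimal at $0$. It is therefore convex and nondecreasing on $\R$.

\medskip\noindent{\it 4. Comparison with an arbitrary control.}
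Let $(a,Y)$ be admissible from $(t,y,i)$. About its variance rate we use only that
\begin{equation}\label{eq:rate}
A_s=a_s^\top Ca_s+g\ \text{ on }\{Y_s\le0\},\qquad
A_s\ge g\ \text{ on }\{Y_s>0\}.
\end{equation}
The function $(y^-)^2$ has a Lipschitz derivative, so the It\^o--Tanaka formula applies to $P(s,\alpha_s)(Y_s^-)^2$. By \eqref{C1} and \eqref{eq:PR}, the drift is $P\,\ind_{\{Y_s<0\}}[h(a_s)+\theta^2Y_s^2+\gamma]$. The local martingale terms are martingales by the moment bounds and the Burkholder--Davis--Gundy inequality. Using \eqref{eq:square}, we obtain
\begin{equation}\label{eq:lower}
\E(Y_T^-)^2\ge P(t,i)(y^-)^2
+\E\int_t^TP\,\ind_{\{Y_s<0\}}\big[\gamma+(a_s-a^*)^\top C(a_s-a^*)\big]ds .
\end{equation}

For the positive part, take a partition $t=t_0<\dots<t_n=T$ and put
\[
e_r(t',y',i'):=\E_{t',y',i'}\big[(\gamma P)(r,\alpha_r)\,\ind_{\{Z_r\le0\}}\big].
\]
By Step 3, Lemma \ref{lem:convex}(b) applies to $\Phi=H(t_{k+1},\cdot,\cdot)$. With the Markov property in \eqref{eq:H}, it gives
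\[
\E H(t_{k+1},Y_{t_{k+1}},\alpha_{t_{k+1}})
\ge\E H(t_k,Y_{t_k},\alpha_{t_k})
-\E\int_{t_k}^{t_{k+1}}e_r(t_k,Y_{t_k},\alpha_{t_k})\,dr .
\]
For $y'>0$, Chebyshev's inequality gives $\Prob_{t',y',i'}(Z_r\le0)\le K(1+y'^{-2})(r-t')$. The path of $Y$ is continuous, and $\alpha$ almost surely does not jump at a fixed time $r$. Hence, almost surely,
\[
\limsup_{t'\uparrow r}e_r(t',Y_{t'},\alpha_{t'})
\le(\gamma P)(r,\alpha_r)\,\ind_{\{Y_r\le0\}} .
\]
The functions $e_r$ are uniformly bounded. Summing over $k$, letting the mesh tend to zero, and using Fatou's lemma, we find
\begin{equation}\label{eq:upper}
\E(Y_T^+)^2\ge H(t,y,i)-\E\int_t^T\gamma P\,\ind_{\{Y_s\le0\}}\,ds .
\end{equation}
By \eqref{eq:rate} and the occupation times formula,
\[
\int_t^T\gamma\,\ind_{\{Y_s=0\}}\,ds\le\int_t^T\ind_{\{Y_s=0\}}\,d\langle Y\rangle_s=0 .
\]
The terms containing $\gamma$ therefore cancel when we add \eqref{eq:lower} and \eqref{eq:upper}. By Step 2,
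\[
\E Y_T^2\ge J(t,y,i)+\E\int_t^TP\,\ind_{\{Y_s<0\}}(a_s-a^*)^\top C(a_s-a^*)\,ds .
\]
This proves (a), formula \eqref{eq:V}, and the statement about optimal controls.
\end{proof}

\begin{remark}\label{rem:cases}
The balance condition is easy to decide in three cases.
\begin{itemize}
\item[(i)] Suppose that $g=\psi y^2$ for $y\le0$. Started at $0$, the process $Y^*$ stays there, so \eqref{C2} holds whatever $\Sigma$ is above the target. For the covariance \eqref{eq:known}, formula \eqref{eq:H} gives $H=(y^+)^2\,\E_{t,i}\exp(\int_t^T\psi\,ds)$. This recovers the value function and the optimal policy of \cite[Theorem 3.1]{ZLZ}. Our verification does not use viscosity solutions, and we make no claim about their uniqueness.
\item[(ii)] Suppose that $\Sigma=\Gamma(t,i)+\Psi(t,i)y^2$ for all $y$, with $\Gamma\not\equiv0$. Then $f=\theta^2(y^+)^2$. From a point $(t,0,i)$ with $t<T$ and $\gamma(t,i)>0$, the process $Y^*$ enters $(0,\infty)$ with positive probability, so $D(t,0,i)>0$. Thus a nonzero constant covariance is biased in every market, and so is \eqref{eq:known} with any nonzero floor added.
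\item[(iii)] Suppose that $g=\gamma+\kappa(t,i)y^2+\theta^2(y^-)^2$ for all $y$. Then \eqref{C1} holds with $\psi=\kappa+\theta^2$, and $f=0$. Hence $\Sigma$ is unbiased, and $V=Py^2+R$.
\end{itemize}
\end{remark}

\section{Exact Recovery in an Unknown Market.}\label{sec4}

A model-free agent chooses the scheme without knowing $(B,C)$. We now find the schemes that are unbiased in every market. The first step shows that the balance condition is sensitive to $B$.

\begin{lemma}\label{lem:two}
Let a prescribed $\Sigma$ be unbiased in two markets $(B_1,C)$ and $(B_2,C)$, and let $(P_k,R_k)$ be the corresponding solutions of \eqref{eq:PR}. Then $\gamma\,(P_1-P_2)\equiv0$.
\end{lemma}

\begin{proof}
The function $g$ and the process $Z$ are the same in both markets. Put $U=R_1-R_2$, so that $\gamma(P_1-P_2)=-\dot U-QU$. It suffices to prove that $U\equiv0$.

Otherwise, after exchanging the markets if necessary, $e^tU(t,i)$ has a positive maximum at some $(t_0,i_0)$ with $t_0<T$. At this point $\dot U+U\le0$ and $QU\le0$. Hence $\gamma(P_1-P_2)\ge U>0$ there, and so $\gamma(t_0,i_0)>0$. By Lemma \ref{lem:reg}(a), the function $v(y):=(V_1-V_2)(t_0,y,i_0)$ is differentiable at $0$. By \eqref{eq:V} for $y\le0$, we have $v(0)=U(t_0,i_0)>0$ and $v'(0)=0$.

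Now start $Z$ at $(t_0,y,i_0)$ with $0<y<1$. We have $U(s,j)\le v(0)$ for $s\ge t_0$, and $U(T,j)=0$. Thus \eqref{eq:H} gives
\[
v(y)=\E\,U(\tau,\alpha_\tau)\le v(0)\big(1-\Prob(\tau=T)\big).
\]
Let $K$ bound $g$ on $\{0\le y\le1\}$. The process $e^{\pi^2Ks/2}\sin(\pi Z_s)$ is a submartingale until $Z$ leaves $(0,1)$, and it vanishes at the exit. Hence $\Prob(\tau=T)\ge e^{-\pi^2KT/2}\sin(\pi y)$. It follows that $v'(0)<0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $\Sigma(t,y,i,a)$ satisfy Assumption \ref{as:scheme}. The following are equivalent.
\begin{itemize}
\item[(a)] $\Sigma$ is unbiased in every market satisfying Assumption \ref{as:market}.
\item[(b)] $\Sigma$ is unbiased in every constant market satisfying Assumption \ref{as:market}.
\item[(c)] There is a continuous function $\Psi(t,i)\succeq0$ such that, for all $t$, $i$ and $a\in\R^m_+$,
\begin{align}
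\Sigma(t,y,i,a)&=\Psi(t,i)\,y^2 &&\text{if }y\le0, \tag{U1}\label{U1}\\
\Sigma(t,y,i,a)+aa^\top&\succeq\Sigma(t,y,i,0) &&\text{if }y>0. \tag{U2}\label{U2}
\end{align}
\end{itemize}
In this case, from any $y<0$, every optimal control is generated by $a^*$. If $\Sigma$ is prescribed, these statements are also equivalent to the following.
\begin{itemize}
\item[(d)] $\Sigma$ is unbiased in a family of markets that contains a pair $(B,C)$, $(cB,C)$ with $c>1$, and whose covariance matrices span $\mathbb S^m$ at each $(t,i)$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b), and (b) implies (d). Three steps remain.

\medskip\noindent{\it 1. (c) implies (a).}
Fix a market and put $\Sigma_0(t,y,i)=\Sigma(t,y,i,0)$. By Remark \ref{rem:cases}(i), the prescribed scheme $\Sigma_0$ satisfies \eqref{C1} and \eqref{C2}. The feedback $a^*$ has the same dynamics under $\Sigma$ and $\Sigma_0$. By \eqref{U1} and \eqref{U2}, every admissible control for $\Sigma$ satisfies \eqref{eq:rate}. Step 4 of the proof of Theorem \ref{thm:main} then shows that $a^*$ is optimal for $\Sigma$, and that every optimal control follows $a^*$ while $Y<0$. Started at $y<0$, such a state is $y$ times a stochastic exponential with bounded coefficients, so it never reaches $0$.

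\medskip\noindent{\it 2. (d) implies (c) for prescribed schemes.}
Replacing $B$ by $cB$ multiplies $\theta^2$ by $c^2$. By \eqref{eq:FK}, this strictly decreases $P$ on $[0,T)$. Lemma \ref{lem:two} gives $\gamma\equiv0$. Since $C\succ0$ and $\Sigma\succeq0$, we get $\Sigma(t,0,i)=0$. For each market $(B',C')$ in the family, \eqref{C1} now reads
\[
\tr\big\{C'(t,i)\,[\Sigma(t,y,i)-y^2\,\Sigma(t,-1,i)]\big\}=0\qquad(y\le0).
\]
The spanning assumption gives \eqref{U1}. Condition \eqref{U2} holds for every prescribed scheme.

\medskip\noindent{\it 3. (b) implies (c).}
Fix a constant market $(B,C)$ and put
\[
\ell(t,y,i,a):=h(t,y,i,a)+\tr\{C\,\Sigma(t,y,i,a)\}.
\]
The markets $(\varepsilon B,\varepsilon C)$, $\varepsilon>0$, all have the same feedback $a^*$. In such a market, It\^o's formula gives
\[
\varepsilon^{-1}\big(\E_{t,y,i}Y_T^2-y^2\big)=\E\int_t^T\ell(s,Y_s,\alpha_s,a_s)\,ds .
\]
Compare $a^*$ with the control that equals a constant $a$ on $[t,t+\delta]$ and follows $a^*$ afterwards. For both controls, $\E\sup_s|Y_s-y|^4\to0$ as $\varepsilon\to0$. The function $\ell$ is continuous and of quadratic growth, so optimality of $a^*$ gives, in the limit,
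\[
\E_{t,i}\int_t^{t+\delta}\big[\ell(s,y,\alpha_s,a)-\ell(s,y,\alpha_s,\mu y^-)\big]ds\ge0 .
\]
Dividing by $\delta$ and letting $\delta\to0$, we obtain
\begin{equation}\label{eq:myopic}
\ell(t,y,i,a)\ge\ell(t,y,i,\mu y^-)\qquad(a\in\R^m_+).
\end{equation}
This holds for every constant market and, by continuity, for every $t\le T$. Fix $(t,y,i)$ and write $\Sigma(a)=\Sigma(t,y,i,a)$.

If $y>0$, let $B\to0$ in \eqref{eq:myopic}. Then $\tr\{C[aa^\top+\Sigma(a)-\Sigma(0)]\}\ge0$ for every $C\succ0$, which is \eqref{U2}.

If $y<0$, take $C\succ0$ with positive entries and $a'\in(0,\infty)^m$. For the market with $B=Ca'/|y|>0$, we have $\mu y^-=a'$, and \eqref{eq:myopic} becomes
\[
\tr\{C[\Sigma(a')-\Sigma(a)]\}\le(a-a')^\top C(a-a').
\]
Exchanging $a$ and $a'$ shows that $a\mapsto\tr\{C\Sigma(a)\}$ has zero derivative on $(0,\infty)^m$, so it is constant. The matrices $C$ used here form a nonempty open subset of $\mathbb S^m$. By continuity, $\Sigma$ does not depend on $a$ when $y\le0$.

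Every rescaling of $a^*$ vanishes for $y\ge0$. It therefore has the same cost under $\Sigma$ as under $\Sigma_0=\Sigma(\cdot,\cdot,\cdot,0)$. By the implication from (b) to (a) in Theorem \ref{thm:main}, $\Sigma_0$ is unbiased in every constant market. Step 2 applied to $\Sigma_0$ gives \eqref{U1}.
\end{proof}

\begin{corollary}
Suppose that a scheme is unbiased in every constant market and that all its distributions are supported in $\R^m_+$. Then $\Sigma(t,y,i,a)=0$ for all $y\le0$. In particular, there is no exploration along the optimal trajectory from $x_0<w$.
\end{corollary}

\begin{proof}
A distribution on $\R^m_+$ with mean $0$ is a point mass. Hence $\Sigma(t,y,i,0)=0$, and $\Psi=0$ in \eqref{U1}.
\end{proof}

\begin{remark}
Every nonempty set of markets that is open in the uniform norm is a family of the kind described in (d). So for prescribed schemes, arbitrarily small uncertainty about the market already forces \eqref{U1}.

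With $d=m(m+1)/2$, statement (d) can be checked on $d+1$ suitably chosen constant markets. No $d$ constant markets $(B_k,C_k)$ force \eqref{U1}. If the $C_k$ do not span $\mathbb S^m$, take a small nonzero $N\in\mathbb S^m$ with $\tr(C_kN)=0$ for all $k$, and set $\Sigma=y^2(I_m+N\sin y)$. If they span, take $N\in\mathbb S^m$ with $\tr(C_kN)=\theta_k^2$ for all $k$, and set $\Sigma=(1+Ky^2)I_m+(y^-)^2N$ with $K$ large. By Remark \ref{rem:cases}(i) and (iii), respectively, these schemes are unbiased in all $d$ markets. Both violate \eqref{U1}.
\end{remark}

\begin{remark}
Suppose that excess returns of any sign are allowed, as in \cite{LWZ}. Then $a^*=\mu_-y^-+\mu_+y^+$, where $\mu_-$ and $\mu_+$ are given by \eqref{eq:astar} for $B$ and $-B$. The schemes that are unbiased in all such markets are exactly
\[
\Sigma=\Psi_-(t,i)(y^-)^2+\Psi_+(t,i)(y^+)^2 .
\]
Necessity follows by applying \eqref{U1} to the markets with $B>0$ and, after the reflection $(y,B)\mapsto(-y,-B)$, to those with $B<0$. For sufficiency, note that \eqref{eq:lower} with $\gamma=0$ does not use the sign of $B$ and is an equality for $a^*$. Adding it to its reflection shows that $a^*$ is optimal.
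\end{remark}

\section{Nondegenerate Exploration.}\label{sec5}

\subsection{Time-Homogeneous Covariances.}

We next consider exploration that never vanishes. For time-homogeneous data, the balance condition can then be solved completely. It becomes an inverse problem for a coupled parabolic system. The use of the Phragm\'en--Lindel\"of principle below is modeled on Bennewitz's proof of the Borg--Marchenko theorem \cite{Ben}.

\begin{theorem}\label{thm:stationary}
Let Assumptions \ref{as:market} and \ref{as:scheme} hold. Suppose that $\Sigma$ is prescribed, that $B$, $C$ and $\Sigma$ do not depend on $t$, and that $\Sigma(y,i)\ne0$ for all $(y,i)$. Then $\Sigma$ is unbiased if and only if there are constants $\gamma_i>0$ and $\kappa_i\ge0$ such that
\begin{equation}\label{eq:stationary}
\tr\{C(i)\Sigma(y,i)\}=\gamma_i+\kappa_iy^2+\theta^2(i)\,(y^-)^2
\qquad(y\in\R,\ i\in\M).
\end{equation}
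\end{theorem}

\begin{proof}
Sufficiency is Remark \ref{rem:cases}(iii). Conversely, let $\Sigma$ be unbiased and put $\kappa_i=\psi(i)-\theta^2(i)$. By \eqref{C1}, it suffices to prove that $f=0$. The signs of $\gamma_i$ and $\kappa_i$ then follow from $g>0$. We proceed in three steps.

\medskip\noindent{\it 1. An overdetermined system.}
Regard functions of $i$ as column vectors, and put
\[
M=Q+\diag(\kappa_i),\quad G(y)=\diag g(y,\cdot),\quad
F(y)=\diag f(y,\cdot),\quad \Delta(s,y)=D(T-s,y,\cdot).
\]
Then $P(T-s,\cdot)=e^{sM}\mathbf 1$. By Lemma \ref{lem:reg}(b) and \eqref{eq:JD}, $\Delta$ is continuous on $[0,T]\times\R$ and $C^{1,2}$ for $s>0$. It vanishes for $y\le0$, by Step 2 of the proof of Theorem \ref{thm:main}. For $y\ge0$ we therefore have
\[
\Delta_s=\tfrac12G\Delta_{yy}+Q\Delta+Fe^{sM}\mathbf 1,\qquad
\Delta(0,y)=0,\qquad \Delta(s,0)=\Delta_y(s,0)=0 .
\]
For $\lambda\in\mathbb C$, let $\widehat\Delta(\lambda,y)=\int_0^Te^{-\lambda s}\Delta(s,y)\,ds$. By \eqref{eq:fD}, $\Delta(s,y)/s\to f(y)$ as $s\to0$. Hence
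\begin{equation}\label{eq:abel}
\lambda^2\widehat\Delta(\lambda,y)\to f(y)\qquad\text{as }\lambda\to+\infty .
\end{equation}
Let $c(\lambda)=\det(\lambda-M)$, and let $S(\lambda)$ be the adjugate of $\lambda-M$. Multiply the system by $c(\lambda)e^{-\lambda s}$, integrate over $[\varepsilon,T]$, and let $\varepsilon\to0$. This shows that $U=c(\lambda)\widehat\Delta$ solves
\[
\tfrac12GU''+(Q-\lambda)U
=-FS(\lambda)\mathbf 1
+e^{-\lambda T}\big[c(\lambda)\Delta(T,y)+FS(\lambda)e^{TM}\mathbf 1\big],
\]
with $U=U'=0$ at $y=0$. Here primes denote $y$-derivatives.

\medskip\noindent{\it 2. Reduction to a polynomial.}
Let $N(\lambda,\cdot)$ solve
\begin{equation}\label{eq:N}
\tfrac12GN''+(Q-\lambda)N=-FS(\lambda)\mathbf 1,\qquad
N(\lambda,0)=N'(\lambda,0)=0 .
\end{equation}
It is entire in $\lambda$. Fix $y>0$. The matrix $G^{-1}$ is bounded on $[0,y]$. Gronwall's inequality, applied to $(1+|\lambda|)^{1/2}|N|+|N'|$ and likewise to $N-U$, gives
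\begin{equation}\label{eq:growth}
|N(\lambda,y)|\le Ke^{K\sqrt{|\lambda|}},\qquad
|N(\lambda,y)-c(\lambda)\widehat\Delta(\lambda,y)|
\le Ke^{K\sqrt{|\lambda|}-T\operatorname{Re}\lambda},
\end{equation}
with $K$ depending on $y$. Since $\widehat\Delta$ is bounded for $\operatorname{Re}\lambda\ge0$, we get $|N|\le K(1+|\lambda|)^L$ on the sector $|\arg\lambda|\le\pi/4$.

The complementary sector has opening $3\pi/2$. There the function $N/(\lambda-1)^L$ is holomorphic, is bounded on the boundary, and has growth order at most $1/2<2/3$. By the Phragm\'en--Lindel\"of principle it is bounded. Liouville's theorem now shows that $N(\cdot,y)$ is a polynomial. By \eqref{eq:abel} and \eqref{eq:growth},
\[
\lambda^{2-L}N(\lambda,y)\to f(y)\qquad\text{as }\lambda\to+\infty .
\]
If $L=1$, this forces $N=0$ and $f=0$. If $L\ge2$, it shows that
\[
N(\lambda,y)=\sum_{k=0}^{L-2}n_k(y)\lambda^k,\qquad n_{L-2}=f .
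\]

\medskip\noindent{\it 3. A closed system for the coefficients.}
By interpolation, each $n_k$ is a fixed linear combination of the functions $N(\lambda_j,\cdot)$ at $L-1$ distinct points $\lambda_j$. Thus $n_k$ is $C^2$, and $n_k(0)=n_k'(0)=0$. Write $S(\lambda)\mathbf 1=\sum_ks_k\lambda^k$, and note that $Fs_k=\diag(s_k)f=\diag(s_k)n_{L-2}$. Comparing powers of $\lambda$ in \eqref{eq:N} gives
\[
\tfrac12Gn_k''=n_{k-1}-Qn_k-\diag(s_k)\,n_{L-2},\qquad
0\le k\le L-2,
\]
where $n_{-1}=0$. This is a homogeneous linear system with continuous coefficients and zero initial data. Hence every $n_k$ vanishes, and so does $f$.
\end{proof}

\begin{remark}
The last term in \eqref{eq:stationary} equals $a^{*\top}Ca^*$. So under the hypotheses of Theorem \ref{thm:stationary}, unbiased exploration adds at least as much variance as the optimal portfolio itself carries.

This fails if $\Sigma$ may depend on time. Take a constant market with $L=m=1$ and a constant $\gamma>0$. Put $P=e^{-\theta^2(T-t)}$, $c=\gamma/\theta^2$ and $\zeta(y)=\frac c2(1+e^{-2y^2/c})$. Then $\zeta(0)=c$, $\zeta'(0)=0$ and $-2=\zeta''(0)\le\zeta''\le1$. Define
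\[
g=\begin{cases}\gamma,&y\le0,\\[2pt]
\dfrac{2\theta^2P\zeta}{2+(1-P)\zeta''},&y>0,\end{cases}
\qquad
v=\begin{cases}Py^2+c(1-P),&y\le0,\\
y^2+(1-P)\zeta,&y>0.\end{cases}
\]
For $\Sigma=g/C$, direct differentiation shows that $v$ is $C^{1,2}$ and $\Lop^{a^*}v=0$. Hence $J^{a^*}=v$, and \eqref{C1} and \eqref{C2} hold with $R=c(1-P)$. This unbiased scheme satisfies $\gamma e^{-\theta^2T}/3\le g\le\gamma$, so it is nondegenerate and can be arbitrarily small. By Lemma \ref{lem:two}, it is biased in every constant market with the same $C$ and a different $\theta^2$.
\end{remark}

\subsection{A Self-Consistent Exploration Rule.}

Formula \eqref{eq:stationary} contains the unknown quantity $\theta^2$. However,
\[
\theta^2(y^-)^2=\tr\{C\,a^*a^{*\top}\},
\]
so the required term can be supplied by the policy itself. Fix continuous functions $\Gamma(t,i)\succ0$ and $\Psi(t,i)\succeq0$. With a feedback $\phi$, associate the prescribed covariance
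\begin{equation}\label{eq:self}
\Sigma_\phi(t,y,i):=\Gamma(t,i)+\Psi(t,i)\,y^2+\phi(t,y,i)\,\phi(t,y,i)^\top .
\end{equation}
It satisfies Assumption \ref{as:scheme} and is uniformly positive definite. The rule $\phi\mapsto\Sigma_\phi$ involves no market coefficient. The covariance $\Sigma_\phi$ is held fixed while the mean is optimized, so the rule is not a mean-dependent scheme in the sense of Theorem \ref{thm:universal}.

\begin{theorem}\label{thm:self}
Fix a market satisfying Assumption \ref{as:market} and any $(y_0,i_0)\in\R\times\M$. A feedback $\phi$ is optimal at $(0,y_0,i_0)$ for the auxiliary problem with covariance $\Sigma_\phi$ if and only if $\phi=a^*$. For $\Sigma_{a^*}$, the feedback $a^*$ is optimal from every initial state, and it generates every optimal control.
\end{theorem}

\begin{proof}
Put $\gamma=\tr(C\Gamma)$ and $\kappa=\tr(C\Psi)$. Let $P$ and $R$ solve \eqref{eq:PR} with this $\gamma$ and with $\kappa$ in place of $\psi-\theta^2$, and set $v=Py^2+R$. For any feedback $\phi$ and any admissible control for $\Sigma_\phi$, It\^o's formula gives
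\begin{equation}\label{eq:selfcost}
\E_{t,y,i}Y_T^2=v(t,y,i)+\E\int_t^TP\,\big[h(a_s)+\phi^\top C\phi\big]ds .
\end{equation}
If $\phi=a^*$, the bracket equals $h(a_s)-h(a^*)$. By \eqref{eq:square}, $a^*$ is optimal and generates every optimal control.

Conversely, let $\phi$ be optimal for $\Sigma_\phi$ at $(0,y_0,i_0)$, and let $J=J^\phi$ be its cost. Here $A^\phi=\gamma+\kappa y^2+2\phi^\top C\phi>0$, so Lemmas \ref{lem:reg} and \ref{lem:foc} apply with $I=\R$. Subtracting \eqref{eq:foc} from $\Lop^\phi J=0$ removes every term that contains $\phi$:
\[
J_t+\tfrac12(\gamma+\kappa y^2)J_{yy}+QJ=0,\qquad J(T,y,i)=y^2 .
\]
The function $v$ solves the same problem. Both solutions have quadratic growth, so the Feynman--Kac formula gives $J=v$. Now \eqref{eq:foc} reads $y\,\phi^\top B+\phi^\top C\phi=0$, that is, $\phi^\top C\phi=-h(\phi)$.

Apply \eqref{eq:selfcost} to the feedback $a^*$ under the covariance $\Sigma_\phi$. Optimality of $\phi$ and \eqref{eq:square} give
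\[
0\le\E\int_0^TP\,[h(a^*)-h(\phi)]\,ds
\le-\E\int_0^TP\,(\phi-a^*)^\top C(\phi-a^*)\,ds .
\]
This state process is nondegenerate on $\R$. By Lemma \ref{lem:reg}(b) and continuity, $\phi=a^*$ everywhere.
\end{proof}

\section{Conclusions.}\label{sec6}

Under Assumptions \ref{as:market} and \ref{as:scheme}, we have turned the recovery theorems of \cite{LWZ,ZLZ} into characterizations. In a given market, a prescribed covariance is unbiased exactly when \eqref{C1} and \eqref{C2} hold. A general scheme is unbiased in every market exactly when \eqref{U1} and \eqref{U2} hold. For a fixed scheme that is exact in every market and explores below the target, both short samples and degeneracy at the target are therefore unavoidable. The degeneracy can be removed by tying the covariance to the current policy through \eqref{eq:self}.

Two questions remain. Theorem \ref{thm:self} identifies the unique self-consistent feedback, but we have not proved that an actor--critic iteration converges to it. It would also be of interest to obtain similar characterizations for markets with price jumps, or with coefficients driven by the same Brownian motion as the prices.

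\end{document}
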